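# Space-time approximation of parabolic equations with semialgebraic data by ReLU networks of polylogarithmic size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known space-time error estimates for deep neural network approximations of Kolmogorov equations with Lipschitz drift use networks whose size is a power of the reciprocal accuracy $1/\varepsilon$. We prove that, in each fixed dimension $d$ and for semialgebraic data, size $C(1+|\ln\varepsilon|)^{\kappa d}$ suffices, where $\kappa$ is an absolute constant. The result covers linear second-order parabolic equations with homogeneous Dirichlet conditions on arbitrary open semialgebraic sets. The data are time-independent and locally bounded, and the diffusion matrix is symmetric and locally uniformly positive definite. Jumps, curved edges, cusps, and tangent interfaces are allowed. The error is measured in $L^2$ on bounded space-time boxes. The estimate is uniform if the solution is locally Hölder continuous, and it includes the spatial gradient if this is locally $p$-integrable for some $p>2$. Both conditions hold for non-degenerate Kolmogorov equations whose coefficients and initial value are ReLU networks. The constant $C$ depends on $d$ and on the data. The proof rests on a geometric theorem: finitely many semialgebraic subsets of $\mathbb R^d$ are always invariant under an action of $\mathbb R^d$ that is analytic in the local Lipschitz norms and has finitely many open orbits which together have full measure.

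**Contents.** 1 Introduction · 2 Analytic actions adapted to semialgebraic sets · 3 Regularity results · 4 ANN approximation results

## 1 Introduction

Deep artificial neural networks (ANNs) are widely used to approximate solutions of partial differential equations (PDEs), and a basic question is how large a network must be to reach accuracy $\varepsilon$ on a whole space-time region. Grohs, Hornung, Jentzen, and Zimmermann [13] studied perturbed differential equations whose vector field is itself a ReLU network. They approximated the Euler scheme with $N$ steps, in space and time, by networks of size polynomial in $N$, the dimension, the size of the vector field, and $|\ln\varepsilon|$. The logarithmic dependence is lost on passing from the scheme to the associated Kolmogorov PDE, because the numbers of Euler steps and Monte Carlo samples are powers of $1/\varepsilon$. Accordingly, the spatial estimates in [16] and the space-time estimates in [1, 15] are algebraic in $1/\varepsilon$.

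We show that in every fixed dimension this loss can be avoided. The difficulty is that the solution is in general not smooth across the kinks of the vector field, and these kinks meet in faces of every codimension. Our main result is Theorem 4.3. We first state its special case for the equations of [13] with a Brownian perturbation.

An ANN is a sequence $\Psi=((W_1,B_1),\dots,(W_L,B_L))$ with $W_k\in\mathbb R^{l_k\times l_{k-1}}$ and $B_k\in\mathbb R^{l_k}$. Its realization $\mathcal R(\Psi)$ is the composition of the maps $x\mapsto W_kx+B_k$, with $x\mapsto x_+=\max\{x,0\}$ applied componentwise between them. Its number of parameters is $\mathcal P(\Psi)=\sum_kl_k(l_{k-1}+1)$.

**Theorem 1.1.** *There is an absolute constant $\kappa$ with the following property. Let $d\in\mathbb N$ and $T,R\in(0,\infty)$, let $\mu\colon\mathbb R^d\to\mathbb R^d$ and $g\colon\mathbb R^d\to\mathbb R$ be realizations of ANNs, let $W$ be a standard Brownian motion in $\mathbb R^d$, and let*
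$$X^x_t=x+\int_0^t\mu(X^x_s)\,ds+W_t,\qquad u(t,x)=\mathbb E[g(X^x_t)],\qquad Q=(0,T)\times(-R,R)^d.$$
*Then there are $C<\infty$ and ANNs $\Psi_\varepsilon$, $\varepsilon\in(0,1]$, such that for every $\varepsilon$*

1. *$|u(t,x)-(\mathcal R(\Psi_\varepsilon))(t,x)|\le\varepsilon$ for all $(t,x)\in\overline Q$,*
2. *$\|\nabla_x(u-\mathcal R(\Psi_\varepsilon))\|_{L^2(Q)}\le\varepsilon$,*
3. *all weights and biases of $\Psi_\varepsilon$ lie in $[-2,2]$, and*
4. *$\mathcal P(\Psi_\varepsilon)\le C(1+|\ln\varepsilon|)^{\kappa d}$.*

Theorem 1.1 is contained in Corollary 4.4, which we deduce from Theorem 4.3. That theorem treats equations
$$\partial_tu=\operatorname{div}(a\nabla u)+b\cdot\nabla u+qu+f$$
with homogeneous Dirichlet conditions on any open semialgebraic set, that is, any open set described by finitely many polynomial inequalities. The data are time-independent and locally bounded. They may be semialgebraic, or analytic up to the boundary on each piece of a finite semialgebraic partition. The matrix $a$ is symmetric and locally uniformly positive definite. In this generality the error is measured in $L^2$. The uniform estimate additionally requires local Hölder continuity of $u$, and the gradient estimate requires $\nabla u\in L^p_{\rm loc}$ for some $p>2$.

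The exponent grows with $d$, and we do not control how $C$ depends on $d$ and the data. Unlike [1, 15, 16], our results therefore say nothing about the curse of dimensionality.

Polylogarithmic size is known for holomorphic functions [20]. The closest result for singular solutions is due to Marcati, Opschoor, Petersen, and Schwab [18]. They treat point and edge singularities in dimensions two and three, with the explicit exponent $2d+1$ for the number of nonzero weights. Their work, like the space-time $hp$ results in [22], uses the weighted analytic regularity theory of Babuška and Guo [3] and of Costabel, Dauge, and Nicaise [7] for polygons and polyhedra. To our knowledge, no such theory was available for general semialgebraic geometries in arbitrary dimension.

Theorems 2.7 and 3.3 provide one, without classifying singularities. We construct a $d$-parameter group of locally bi-Lipschitz maps $h_z$ that preserves all boundaries and interfaces and has finitely many open orbits. The equation for $u\circ h_z$ has coefficients that are analytic in $z$ in the supremum norm. Hence the solution is analytic in $z$, and on each open orbit $z$ serves as a logarithmic coordinate. The construction uses Valette's regular families of hypersurfaces [23]. Deducing regularity from dependence on parameters is the method of Angenent [2] and of Escher, Prüss, and Simonett [8].

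Section 2 constructs the group. Section 3 proves the regularity estimates and derives piecewise polynomial approximations. Section 4 converts these into ANNs and proves the main result.

## 2 Analytic actions adapted to semialgebraic sets

This section proves Theorem 2.7. Proposition 2.5 and the construction in Lemma 2.6 are due to Valette [23, 24]. There are related results of Mostowski [19] on Lipschitz vector fields tangent to a stratification, of Parusiński and Păunescu [21] on trivializations that depend analytically on parameters, and of Binyamini and Novikov [4] on holomorphic charts. We need analytic dependence in the Lipschitz norm, and the ingredient that provides it is Lemma 2.2.

### 2.1 Notation and standard facts

Throughout, $C$ denotes large and $c$ small positive constants, which may change from line to line. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. Balls are open, bounded, and Euclidean.

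A set is *semialgebraic* if it is a finite Boolean combination of sets $\{P>0\}$ with real polynomials $P$. A map is semialgebraic if its graph is. Realizations of ANNs are semialgebraic. We use the following facts; see [5] for (S1)–(S3) and [6] for (S4).

* **(S1)** Sets and maps defined from semialgebraic ones by first-order formulas are semialgebraic.
* **(S2)** A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. This applies to boundaries of semialgebraic sets and to graphs of semialgebraic functions. A semialgebraic function on $\mathbb R^n$ is $C^1$ outside such a zero set. In particular, if it is continuous and its gradient is essentially bounded on a ball, then it is Lipschitz there.
* **(S3)** A nondecreasing semialgebraic function of $r\in[1,\infty)$ is at most $Cr^C$.
* **(S4)** For a nonzero polynomial $P$ and a ball $B$, the set $\{x\in B:|P(x)|\le r\}$ has measure at most $Cr^c$.

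A family $(F_z)$ in a Banach space, indexed by small $z\in\mathbb R^n$, is called *analytic* if $F_z=\sum_\alpha z^\alpha F^\alpha$ for small $z$, with $\|F^\alpha\|\le C^{1+\alpha_1+\dots+\alpha_n}$. The series then defines $F_z$ for small complex $z$ as well. Analyticity is preserved by bounded multilinear operations, and by inversion if $F_0$ is invertible. If an analytic family lies in a closed subspace, so do its coefficients. By Cauchy's estimates, a family of measurable functions is analytic in $L^\infty(B)$ if, for almost every $x$, the function $z\mapsto F_z(x)$ extends holomorphically to a fixed polydisc with a fixed bound.

**Definition 2.1 (Analytic actions).** An *analytic action* on $\mathbb R^n$ is a continuous map $\mathbb R^n\times\mathbb R^n\ni(z,x)\mapsto h_z(x)\in\mathbb R^n$ such that $h_0=\mathrm{id}$, $h_{z+w}=h_z\circ h_w$, and $(h_z)$ is analytic in $W^{1,\infty}(B)$ for every ball $B$. For $\chi\in C_c^\infty(\mathbb R^n,[0,1])$, the *truncation* of $h$ by $\chi$ is $k_z(x)=h_{\chi(x)z}(x)$.

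By the group law, every $h_z$ is locally bi-Lipschitz. Moreover,
$$k_z(x)-x=\sum_{\alpha\ne0}z^\alpha\chi(x)^{\alpha_1+\dots+\alpha_n}h^\alpha(x).$$
Thus $(k_z-\mathrm{id})$ is analytic in $W^{1,\infty}(\mathbb R^n)$, vanishes outside $\operatorname{supp}\chi$, and has norm at most $C|z|$ for small complex $z$. For small real $z$, the map $k_z$ is therefore a bi-Lipschitz bijection of $\mathbb R^n$. It keeps every point on its orbit, so it maps every $h$-invariant set onto itself.

### 2.2 Polynomials along analytic actions

**Lemma 2.2.** *Let $P$ be a real polynomial, let $h$ be an analytic action that leaves invariant the zero sets of $P$ and of its partial derivatives of all orders, and let $k$ be a truncation of $h$. Then there are $\delta,C>0$ such that for all $x\in\mathbb R^n$ and all $z\in\mathbb C^n$ with $|z|<\delta$,*
$$|P(k_z(x))-P(x)|\le C|z|\,|P(x)|.$$

*Proof of Lemma 2.2.* We use induction on the degree. The claim is trivial for constants. Suppose it holds for $\partial_1P,\dots,\partial_nP$. Fix a small $z\ne0$ and put $E=P\circ k_z-P$. This complex-valued function is Lipschitz and compactly supported. The induction hypothesis gives, almost everywhere,
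$$\|\nabla E\|=\|(Dk_z)^{\mathsf T}(\nabla P)\circ k_z-\nabla P\|\le\beta\|\nabla P\|,\qquad\beta=C|z|.\tag{2.1}$$

We claim that $E(x)=0$ whenever $P(x)=0$ or $\nabla P(x)=0$. In the first case, the holomorphic function $w\mapsto P(k_w(x))$ vanishes for real $w$ and hence identically. In the second case, the induction hypothesis gives $(\nabla P)(k_w(x))=0$ for all small $w$, so $w\mapsto P(k_w(x))$ is constant.

Suppose that $|E|-2\beta|P|$ is positive somewhere. Then it attains a positive maximum at some point $x$, and by the claim $P(x)\ne0$ and $\nabla P(x)\ne0$. By (2.1), $E$ has Lipschitz constant at most $\frac32\beta\|\nabla P(x)\|$ near $x$. In the direction of $-P(x)\nabla P(x)$, the function $|P|$ decreases at rate $\|\nabla P(x)\|$. Hence $|E|-2\beta|P|$ increases in this direction, which is a contradiction. Thus $|E|\le2\beta|P|$. ∎

### 2.3 Semialgebraic functions along analytic actions

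**Lemma 2.3.** *For every semialgebraic $f\colon\mathbb R^n\to\mathbb R$ there is a finite family $\mathcal S(f)$ of semialgebraic sets with the following property. Let $h$ be an analytic action that leaves these sets invariant, and let $B$ be a ball. Then there are $\delta,C>0$ such that, for almost every $x\in B$, the function $z\mapsto f(h_z(x))$ extends holomorphically to $\{|z|<\delta\}$ with modulus at most $C|f(x)|$.*

*Proof of Lemma 2.3.* By (S2) there is a nonzero squarefree polynomial $Q(x,w)=\sum_{i=0}^mq_i(x)w^i$ with $q_m\not\equiv0$ and $Q(x,f(x))=0$ for all $x$. Necessarily $m\ge1$, and the resultant $\Delta(x)$ of $Q$ and $\partial_wQ$ is a nonzero polynomial. Let $P_0$ be a nonzero polynomial outside whose zero set $f$ is continuous. Let $\mathcal S(f)$ consist of the zero sets of $q_0,\dots,q_m,\Delta,P_0$ and of all their partial derivatives.

Apply Lemma 2.2 with $\chi=1$ on $B$. It gives $\delta>0$ such that for $x\in B$, complex $|z|<\delta$, and $P\in\{q_0,\dots,q_m,\Delta\}$,
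$$\tfrac12|P(x)|\le|P(h_z(x))|\le2|P(x)|.\tag{2.2}$$
Fix $x\in B$ with $(q_m\Delta P_0)(x)\ne0$. Then $Q(h_z(x),\cdot)$ has $m$ simple roots throughout the polydisc. Since the polydisc is simply connected, there is a holomorphic root $w(z)$ with $w(0)=f(x)$. For real $z$, the point $h_z(x)$ avoids the zeros of $P_0$. So $f(h_z(x))$ is a continuous root, and it equals $w(z)$.

If $w(z)\ne0$, the two largest of the numbers $|q_i(h_z(x))w(z)^i|$ are nonzero and differ by a factor of at most $m$. By (2.2), there are then $i<j$ with $q_i(x)q_j(x)\ne0$ and
$$\frac{r_{ij}}{4m}\le|w(z)|\le4m\,r_{ij},\qquad r_{ij}=\Big|\frac{q_i(x)}{q_j(x)}\Big|^{1/(j-i)}.$$
So the range of $|w|$ lies in the union of $\{0\}$ and at most $m^2$ such intervals. This range is connected. Hence $|w(z)|\le(4m)^{2m^2}|w(0)|$. ∎

We call a function on $\mathbb R^n$ *admissible* if it is a finite sum of products $sF$, where $s$ is semialgebraic and locally bounded and $F$ is real analytic on a neighborhood of $\operatorname{supp}s$. The product is set to zero outside $\operatorname{supp}s$. Indicator functions $s$ give piecewise analytic functions, and $F=1$ gives all locally bounded semialgebraic functions.

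**Corollary 2.4.** *For every admissible $f$ there is a finite family of semialgebraic sets with the following property. If an analytic action leaves these sets invariant and $k$ is a truncation of it, then $(f\circ k_z)$ is analytic in $L^\infty(B)$ for every ball $B$.*

*Proof of Corollary 2.4.* Consider one product $sF$. Apply Lemma 2.3 to $s$ and substitute $\chi(x)z$ for $z$. The function $F$ has a bounded holomorphic extension to a complex neighborhood of the compact set $\overline B\cap\operatorname{supp}s$. For $x$ in this set and small complex $z$, that neighborhood contains $k_z(x)$. For almost all other $x\in B$, we have $s(k_z(x))=0$. ∎

### 2.4 Existence of adapted actions

For a unit vector $\lambda\in\mathbb R^n$, a *$\lambda$-subgraph* is a set $\{y+r\lambda:y\in\lambda^\perp,\ r\le\xi(y)\}$, where $\xi\colon\lambda^\perp\to\mathbb R$ is semialgebraic and globally Lipschitz. The next statement is Valette's existence theorem for regular families of hypersurfaces [23, Section 3]; see also [24]. For $n=1$ it is trivial.

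**Proposition 2.5 (Valette).** *Let $A\subseteq\mathbb R^n$ be semialgebraic with empty interior. Then there are $N\ge2$, unit vectors $\lambda_1,\dots,\lambda_{N-1}$, and sets $E_1\subseteq\dots\subseteq E_N$ such that $A\subseteq\bigcup_k\partial E_k$ and, for each $k<N$, both $E_k$ and $E_{k+1}$ are $\lambda_k$-subgraphs.*

Put $\lambda_N=\lambda_{N-1}$. Let $\gamma_1\colon\mathbb R^{n-1}\to\partial E_1$ be a graph parametrization. Let $\gamma_{k+1}(y)$ be the projection of $\gamma_k(y)$ onto $\partial E_{k+1}$ along $\lambda_k$. Each $\gamma_k\colon\mathbb R^{n-1}\to\partial E_k$ is a semialgebraic bi-Lipschitz bijection, and
$$\gamma_{k+1}=\gamma_k+\ell_k\lambda_k$$
with semialgebraic Lipschitz functions $\ell_k\ge0$. Put $\eta_k=\sum_{j<k}\ell_j$ and
$$\psi_k(y,r)=\gamma_k(y)+(r-\eta_k(y))\lambda_k.$$
Define $\psi=\psi_k$ on $\{\eta_k\le r\le\eta_{k+1}\}$, $\psi=\psi_1$ on $\{r\le0\}$, and $\psi=\psi_N$ on $\{r\ge\eta_N\}$. These definitions agree on overlaps.

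**Lemma 2.6.** *The map $\psi$ is a semialgebraic bi-Lipschitz bijection of $\mathbb R^n$.*

*Proof of Lemma 2.6.* Each $\psi_k$ is a bi-Lipschitz bijection of $\mathbb R^n$. The map $\psi$ sends $\{\eta_k<r<\eta_{k+1}\}$ onto $\operatorname{int}E_{k+1}\setminus E_k$. It sends the two outer regions onto $\operatorname{int}E_1$ and $\mathbb R^n\setminus E_N$. These sets partition the complement of $\bigcup_k\partial E_k$. Finally, $\psi$ sends the graph of $\eta_k$ onto $\partial E_k$.

Suppose that $x=\gamma_j(y)=\gamma_k(y')$ with $j\le k$. Since the $E_i$ are nested, $x\in\partial E_i$ for $j\le i\le k$. Successively, this gives $\ell_i(y)=0$ for $j\le i<k$. Hence $y=y'$ and $\eta_j(y)=\eta_k(y')$, and $\psi$ is bijective.

Both $\psi$ and $\psi^{-1}$ are Lipschitz on each member of a finite closed semialgebraic cover of $\mathbb R^n$. Subdividing line segments shows that they are globally Lipschitz. ∎

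**Theorem 2.7.** *Let $\mathcal S$ be a finite family of semialgebraic subsets of $\mathbb R^n$. Then there is an analytic action $h$ on $\mathbb R^n$ such that*

1. *$h_z(x)$ is a semialgebraic function of $(e^{z_1},\dots,e^{z_n},x)$,*
2. *every member of $\mathcal S$ is invariant, and*
3. *there are finitely many points $p_j$ whose orbit maps $\sigma_j(z)=h_z(p_j)$ are real analytic diffeomorphisms from $\mathbb R^n$ onto disjoint open semialgebraic sets $O_j$, and $\mathbb R^n\setminus\bigcup_jO_j$ is a null set.*

*Proof of Theorem 2.7.* We use induction on $n$, starting from the trivial case $n=0$. Apply the preceding construction to $A=\bigcup_{S\in\mathcal S}\partial S$. Let $h'$ be an action on $\mathbb R^{n-1}$, given by the induction hypothesis, that leaves invariant

* (a) the sets $\{\ell_k=0\}$,
* (b) the preimages of each $S\in\mathcal S$ under the maps $\gamma_k$, $\frac12(\gamma_k+\gamma_{k+1})$, $\gamma_1-\lambda_1$, and $\gamma_N+\lambda_N$, and
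* (c) the members of $\mathcal S(f)$, where $f$ ranges over the $\ell_k$, the components of the $\gamma_k$, and the first partial derivatives of these functions (set to zero where they do not exist).

*Step 1: Construction.* The maps
$$\theta_\zeta(s)=\frac{se^\zeta}{1-s+se^\zeta},\qquad\zeta\in\mathbb R,$$
form a flow on $[0,1]$ with orbits $\{0\}$, $(0,1)$, and $\{1\}$. Let $s_k(y,r)$ be the point of $[0,1]$ nearest to $(r-\eta_k(y))/\ell_k(y)$ if $\ell_k(y)>0$, and let $s_k(y,r)=0$ otherwise. For $z=(z',z_n)$, put $\tilde h_z(y,r)=(y',r')$, where
$$y'=h'_{z'}(y),\qquad r'=e^{z_n}\min\{r,0\}+\sum_{k<N}\ell_k(y')\,\theta_{z_n}(s_k(y,r))+e^{z_n}(r-\eta_N(y))_+.$$
This map is jointly continuous. Indeed, the $k$th summand is at most $\ell_k(y')$, which by (a) vanishes where $\ell_k(y)=0$.

Again by (a), $\tilde h_z$ maps the interval $[\eta_k,\eta_{k+1}]$ over $y$ onto the corresponding interval over $y'$. It acts there by $\theta_{z_n}$ on the relative position $s_k$, and it acts by a dilation on the two half-lines. So $\tilde h$ satisfies the group law. We define $h_z=\psi\circ\tilde h_z\circ\psi^{-1}$. Item 1 is then clear.

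*Step 2: Invariance.* The $\psi$-image of each of the open intervals and open half-lines over $y$ avoids $A$. It therefore lies either inside or outside any given $S\in\mathcal S$. By (b), this alternative is the same over $y$ and over $y'$, and so is membership of the endpoints. This proves item 2.

*Step 3: Analyticity.* Let $f$ be one of the $\ell_k$ or a component of one of the $\gamma_k$. By (c) and Lemma 2.3, the families
$$f\circ h'_{z'}\qquad\text{and}\qquad\nabla(f\circ h'_{z'})=(Dh'_{z'})^{\mathsf T}(\nabla f)\circ h'_{z'}$$
are analytic in $L^\infty$ on every ball. Since the bound in Lemma 2.3 is relative, the same holds for $(\ell_k\circ h'_{z'})/\ell_k$ on $\{\ell_k>0\}$.

On $\{\eta_k<r<\eta_{k+1}\}$ we have
$$\psi\circ\tilde h_z=\gamma_k\circ h'_{z'}+\theta_{z_n}(s_k)\,(\ell_k\circ h'_{z'})\,\lambda_k.$$
The gradient of the coefficient of $\lambda_k$ is
$$\theta_{z_n}(s_k)\,\nabla(\ell_k\circ h'_{z'})+(\partial_s\theta_{z_n})(s_k)\,\frac{\ell_k\circ h'_{z'}}{\ell_k}\,\big(e_n-\nabla\eta_k-s_k\nabla\ell_k\big).$$
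Every factor here is analytic in $L^\infty$ on bounded sets. On the two outer regions, $\psi\circ\tilde h_z$ equals $\gamma_1\circ h'_{z'}+e^{z_n}r\lambda_1$ and $\gamma_N\circ h'_{z'}+e^{z_n}(r-\eta_N)\lambda_N$, respectively, and the same conclusion holds.

Thus $\psi\circ\tilde h_z$ and its almost everywhere gradient are analytic in $L^\infty$ on every ball. For real $z$ this map is continuous and semialgebraic, so by (S2) it is Lipschitz on the ball when $z$ is small. The family is therefore analytic in $W^{1,\infty}$. Composition with the fixed bi-Lipschitz map $\psi^{-1}$ preserves this property, so $h$ is an analytic action.

*Step 4: Orbits.* Let $O'$ be one of the open orbits of $h'$. By (a), each $\ell_k$ is either positive on $O'$ or zero on $O'$. The nonempty sets $\{y\in O',\ \eta_k<r<\eta_{k+1}\}$ and the two outer regions over $O'$ are open orbits of $\tilde h$, and their orbit maps are homeomorphisms. The images of these sets under $\psi$ are finitely many open semialgebraic orbits of $h$, whose union has full measure.

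Let $\sigma$ be the orbit map of one of them. It is real analytic because $\sigma(w+z)=h_z(\sigma(w))$. Since its image is open, Sard's theorem gives a point $w_0$ at which $D\sigma$ is invertible. For any $w$ we have $\sigma(w+z)=h_{w-w_0}(\sigma(w_0+z))$, so $\sigma$ is bi-Lipschitz near $w$. Hence $D\sigma(w)$ is invertible. This proves item 3. ∎

## 3 Regularity results

This section shows that solutions are analytic along the actions of Section 2. Lemma 3.2 is the classical Gevrey estimate in time, which we include for completeness. The use of a truncated group action in Theorem 3.3 follows the use of truncated translations in [8]. Analytic dependence of pulled-back solutions on a deformation also underlies work on shape holomorphy; see, for example, [14].

### 3.1 Weak solutions

**Setting 3.1.** Let $D\subseteq\mathbb R^d$ be open and semialgebraic, where $D=\mathbb R^d$ is allowed. Elements of $H^1_0(D)$ are extended by zero. Let $a\colon\mathbb R^d\to\mathbb R^{d\times d}$, $b\colon\mathbb R^d\to\mathbb R^d$, and $q,f\colon\mathbb R^d\to\mathbb R$ have admissible components. Assume that $a$ is symmetric and uniformly positive definite on every ball, and put
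$$\mathfrak a(v,\varphi)=\int\big(a\nabla v\cdot\nabla\varphi-(b\cdot\nabla v+qv)\varphi\big)\,dx.$$
Let $u\colon[0,\infty)\times\mathbb R^d\to\mathbb R$ satisfy $\phi u\in C([0,T];L^2(\mathbb R^d))\cap L^2(0,T;H^1_0(D))$ for all $T>0$ and $\phi\in C_c^\infty(\mathbb R^d)$. Assume that for all $t\ge0$ and all $\varphi\in H_0^1(D)$ with bounded support,
$$\int u(t)\varphi\,dx+\int_0^t\mathfrak a(u(s),\varphi)\,ds=\int(u(0)+tf)\varphi\,dx.\tag{3.1}$$
Finally, assume that $u(0)$ is admissible or that $u$ does not depend on $t$.

### 3.2 Regularity in time

**Lemma 3.2.** *Assume Setting 3.1, let $B$ be a ball, and let $T>0$. Then there is $C$ such that for all $j\in\mathbb N_0$ and $\tau\in(0,T]$,*
$$\|\partial_t^ju\|_{L^2((\tau,2\tau)\times B)}\le C^{j+1}(j!)^2\tau^{1/2-j}.$$
*In particular, $t\,\partial_tu\in L^2((0,T)\times B)$.*

*Proof of Lemma 3.2.* The equation is autonomous, so mollifications of $u$ in time are again solutions. It suffices to prove the estimate for these. Their time derivatives solve the equation with $f=0$.

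Let $w$ be a solution that is smooth in time. For a cylinder $Z$, let $Z^\rho$ be its enlargement by $\rho$ in space and by $\rho^2$ at both ends in time. All cylinders below lie in a fixed bounded subset of $(0,\infty)\times\mathbb R^d$. Choose cutoffs $\phi_1,\phi_2\in C_c^\infty(Z^\rho,[0,1])$ with $\phi_2=1$ on $Z$, $\phi_1=1$ on $\operatorname{supp}\phi_2$, and $\|\nabla\phi_i\|^2+|\partial_t\phi_i|\le C\rho^{-2}$. With norms in $L^2(Z^\rho)$, testing with $\phi_1^2w$ gives
$$\|\phi_1\nabla w\|\le C\rho^{-1}(\|w\|+\|f\|).$$
Next we test with $\phi_2^2\partial_tw$. Since $a$ is symmetric and independent of $t$,
$$\iint\phi_2^2\,a\nabla w\cdot\nabla\partial_tw=-\iint\phi_2(\partial_t\phi_2)\,a\nabla w\cdot\nabla w.$$
Young's inequality then gives $\|\phi_2\partial_tw\|\le C(\rho^{-1}\|\phi_1\nabla w\|+\|w\|+\|f\|)$. Therefore
$$\|\partial_tw\|_{L^2(Z)}\le C\rho^{-2}\big(\|w\|_{L^2(Z^\rho)}+\|f\|_{L^2(Z^\rho)}\big).$$

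For $j\ge1$, apply this $j$ times with $\rho=\sqrt\tau/(2j)$, starting from $Z=(\tau,2\tau)\times B$. All resulting cylinders lie in $(\tau/2,3\tau)\times B'$ for a fixed ball $B'$. On that set the $L^2$ norms of $u$ and $f$ are at most $C\sqrt\tau$, which also settles $j=0$. We obtain the bound $C(Cj^2/\tau)^j\sqrt\tau$, and $j^j\le e^jj!$ gives the claim. The last assertion follows by summing over dyadic $\tau$. ∎

### 3.3 Regularity along analytic actions

In Setting 3.1, let $\mathcal S_0$ consist of $D$ and of the sets that Corollary 2.4 assigns to the components of $a,b,q,f$ and, if it is admissible, to $u(0)$.

**Theorem 3.3.** *Assume Setting 3.1, let $h$ be an analytic action that leaves the members of $\mathcal S_0$ invariant, let $B$ be a ball, and let $T>0$. Then the family of functions $(t,x)\mapsto t\,u(t,h_z(x))$ is analytic in $L^2(0,T;H^1(B))$.*

*Proof of Theorem 3.3.* Choose a ball $B'\supseteq\overline B$ and $\chi\in C_c^\infty(B',[0,1])$ with $\chi=1$ on $B$. Let $k$ be the corresponding truncation, and put $V=H_0^1(D\cap B')$.

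*Step 1: Change of variables.* For small real $z$, the bi-Lipschitz map $k_z$ sends $D\cap B'$ onto itself. So composition with $k_z$ is an isomorphism of $V$. If $\phi\in C_c^\infty(B')$ equals $1$ on $\operatorname{supp}\chi$, then
$$u\circ k_z-u=(\phi u)\circ k_z-\phi u\in L^2(0,T;V).\tag{3.2}$$
Put $J_z=\det Dk_z$, and define $A_z\colon H^1(B')\to V^*$ by $\langle A_zw,\varphi\rangle=\mathfrak a(w\circ k_z^{-1},\varphi\circ k_z^{-1})$. This form has the coefficients
$$J_z(Dk_z)^{-1}(a\circ k_z)(Dk_z)^{-\mathsf T},\qquad J_z(Dk_z)^{-1}(b\circ k_z),\qquad J_z\,(q\circ k_z).$$
By Corollary 2.4 they are analytic in $L^\infty(B')$. Hence $(A_z)$ is analytic in the operator norm.

*Step 2: The stationary case.* Suppose that $u$ does not depend on $t$. By a finite covering we may assume that $B'$ is so small that $A_0$ is coercive on $V$, by Poincaré's inequality. Since $A_z(u\circ k_z)=J_z(f\circ k_z)$, (3.2) gives
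$$u\circ k_z=u+(A_z|_V)^{-1}\big(J_z(f\circ k_z)-A_zu\big).$$
The right-hand side is analytic in $H^1(B')$. From now on, let $g=u(0)$ be admissible.

*Step 3: The solution operator.* Choose $\beta>0$ such that $A_z+\beta J_z$ is uniformly coercive on $V$ for small real $z$. Let $G\in L^2(0,T;V^*)$, extended by zero. Lions' theorem, with the pivot space $L^2(D\cap B',J_z\,dx)$, gives a unique solution of
$$\partial_t(J_zY)+A_zY=G,\qquad Y(0)=0,$$
and it satisfies $e^{-\beta t}Y\in L^2(0,\infty;V)$. Write $S_zG=Y|_{(0,T)}$. We claim that $(S_z)$ is an analytic family of operators from $L^2(0,T;V^*)$ to $L^2(0,T;V)$.

The Fourier transforms in time of $e^{-\beta t}Y$ and $e^{-\beta t}G$ are related by the operator $L_{z,\xi}=(\beta+i\xi)J_z+A_z$. Let $V_\xi$ be the complexification of $V$ with the norm $(\|v\|_V^2+|\xi|\|v\|_{L^2}^2)^{1/2}$. The family $L_{z,\xi}\colon V_\xi\to V_\xi^*$ is analytic in $z$, with coefficient bounds independent of $\xi$. Moreover,
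$$\operatorname{Re}\langle L_{0,\xi}v,v\rangle\ge c\|v\|_V^2,\qquad|\operatorname{Im}\langle L_{0,\xi}v,v\rangle|\ge|\xi|\|v\|_{L^2}^2-C\|v\|_V^2.$$
Thus $|\langle L_{0,\xi}v,v\rangle|\ge c\|v\|_{V_\xi}^2$, and $L_{0,\xi}^{-1}$ is bounded uniformly in $\xi$ by the Lax–Milgram theorem. A Neumann series shows that $L_{z,\xi}^{-1}\colon V_\xi^*\to V_\xi$ is analytic in $z$, with coefficient bounds independent of $\xi$. The same bounds hold for the norms from $V^*$ to $V$, which are smaller. Plancherel's theorem proves the claim.

*Step 4: Conclusion.* Let $v(t)=\int_0^tu(s)\,ds$, and let $w$ be either $v$ or $tu$. By Lemma 3.2, $w$ lies in $L^2(0,T;H^1(B'))\cap H^1(0,T;L^2(B'))$, and $w(0)=0$. Put $G_z=(J_z\partial_t+A_z)(w\circ k_z)$. By (3.2) and uniqueness,
$$w\circ k_z=w+S_z\big(G_z-J_z\partial_tw-A_zw\big).$$
So $(w\circ k_z)$ is analytic in $L^2(0,T;H^1(B'))$ as soon as $(G_z)$ is analytic in $L^2(0,T;V^*)$.

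For $w=v$, equation (3.1) gives
$$G_z=J_z(u\circ k_z)+A_z(v\circ k_z)=J_z\,(g+tf)\circ k_z,$$
which is analytic. Hence $(v\circ k_z)$ is analytic. For $w=tu$, the differentiated form of (3.1) and the last identity give
$$G_z=J_z\,(tf+u)\circ k_z=J_z\,(g+2tf)\circ k_z-A_z(v\circ k_z),$$
which is therefore analytic as well. Since $k_z=h_z$ on $B$, the theorem follows. ∎

### 3.4 Piecewise polynomial approximations

Fix $T>0$ and a ball $B$. Let $h$ be the action that Theorem 2.7 provides for $\mathcal S_0\cup\{B\}$. The open orbits $O_j$ contained in $B$ cover $B$ up to a null set.

**Proposition 3.4.** *Assume Setting 3.1, let $\sigma$ be the orbit map of one of these orbits, and let $U(t,z)=u(t,\sigma(z))$. Then $U$ has a $C^2$ version for $t>0$, and there is $C$ such that the following holds. For all $M\ge1$, $\tau\in[e^{-M},T]$, and $w\in[-M,M]^d$, on the box $K=[\tau,2\tau]\times(w+[-1,1]^d)$,*

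1. *$U$ and its derivatives up to order two are bounded by $e^{CM}$, and*
2. *$U$ is within $e^{-M}$ of a polynomial of degree at most $CM^2$ in $t$ and at most $CM$ in each $z_i$, whose Legendre coefficients on $K$ are bounded by $e^{CM}$.*

*Proof of Proposition 3.4.* The function $1/|\det D\sigma(z)|$ is continuous and is semialgebraic in $(e^{z_1},\dots,e^{z_d})$. By (S1) and (S3), it is at most $e^{CM}$ for $|z|\le M+2$.

Let $F^\alpha$ be the coefficients of the analytic family in Theorem 3.3. Since $\sigma(z+y)=h_y(\sigma(z))$, we have for small $y$
$$t\,U(t,z+y)=\sum_\alpha y^\alpha F^\alpha(t,\sigma(z)),$$
with convergence in $L^2$ locally in $z$. Thus $t\,\partial_z^\alpha U=\alpha!\,F^\alpha(t,\sigma(z))$ in the weak sense. Rescale $K$ to $[-1,1]^{1+d}$, with time as coordinate $0$. Theorem 3.3 and Lemma 3.2 then give
$$\|\partial_i^jU\|_{L^2}\le e^{CM}C^jj!\quad(1\le i\le d),\qquad\|\partial_0^jU\|_{L^2}\le e^{CM}C^j(j!)^2.$$

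The orthonormal Legendre coefficients $c_n$ of a function $\varphi\in H^j(-1,1)$ satisfy the classical identity
$$\sum_{n\ge j}\frac{(n+j)!}{(n-j)!}\,c_n^2=\int_{-1}^1|\varphi^{(j)}(s)|^2(1-s^2)^j\,ds.$$
Hence the tensor Legendre coefficients of $U$ satisfy $|c_\nu|\le(2/\nu_i)^j\|\partial_i^jU\|_{L^2}$ for $1\le j\le\nu_i/2$, as well as $|c_\nu|\le\|U\|_{L^2}$. Choose $j=\lfloor c\nu_i\rfloor$ for $i\ge1$ and $j=\lfloor c\sqrt{\nu_0}\rfloor$ for $i=0$. The geometric mean of the resulting bounds is
$$|c_\nu|\le\exp\big(CM-c(\sqrt{\nu_0}+\nu_1+\dots+\nu_d)\big).$$
Legendre polynomials and their first two derivatives grow at most polynomially in the degree. So the series converges in $C^2$, which proves item 1. Truncating it proves item 2. ∎

From now on we use these versions of $u$ on the open orbits in $B$. By (S2), there is a nonzero polynomial $P$ that vanishes outside $\bigcup_jO_j$. Put
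$$\Omega_M=\{(t,x)\in[e^{-M},T]\times B:|P(x)|\ge e^{-M}\}.$$

**Corollary 3.5.** *Assume Setting 3.1. There are $c,C>0$ such that for all $M\ge1$*

1. *$|\sigma_j^{-1}(x)|\le CM$ whenever $x\in O_j\subseteq B$ and $|P(x)|\ge e^{-M}$,*
2. *$u$ and its derivatives up to order two are bounded by $e^{CM}$ on $\Omega_M$, and*
3. *the set $((0,T)\times B)\setminus\Omega_M$ has measure at most $Ce^{-cM}$.*

*Proof of Corollary 3.5.* Write $\zeta=\sigma_j^{-1}$. The functions $e^{\pm\zeta_i}$ and the first and second derivatives of $\zeta$ are continuous and semialgebraic on $O_j$. The set $\{x\in O_j:|P(x)|\ge1/r\}$ is compact, because $P$ vanishes on $\partial O_j$. By (S1) and (S3), the maxima of the moduli of these functions over this set are at most $Cr^C$. This gives item 1. Together with Proposition 3.4 and the chain rule, it gives item 2. Item 3 follows from (S4). ∎

## 4 ANN approximation results

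We first compute the values of $u$ on an exponentially fine grid by a small Boolean circuit. We then realize the piecewise affine interpolant of these values exactly by an ANN. Converting circuits into piecewise affine networks is a known technique; compare [9] and [17]. The folding used below is the sawtooth construction familiar from [25] and [13].

### 4.1 ANN representations for interpolants

A *program* is a list of instructions, each of which computes $1$, $x+y$, $-x$, $x/2$, or $x_+$ from inputs or earlier values $x,y$. Minima and maxima take a bounded number of instructions. Integer constants with $n$ binary digits and multiplications by $2^{\pm n}$ take $O(n)$ instructions.

A program with $m$ inputs and $S$ instructions is realized by an ANN with weights and biases in $[-2,2]$ and with
$$\mathcal P\le C(m+S)^3.\tag{4.1}$$
To see this, use one layer per instruction and store every available value $v$ as the pair $(v_+,(-v)_+)$.

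The nodal basis function of the Freudenthal–Kuhn triangulation of $\mathbb R^m$ is
$$\Lambda(y)=\big(1-\max\{0,y_1,\dots,y_m\}+\min\{0,y_1,\dots,y_m\}\big)_+.$$
It vanishes for $|y|\ge1$, and its integer translates form a partition of unity. On each simplex, the $i$th partial derivative of $\sum_\nu F(\nu)\Lambda(y-\nu)$ equals $F(\nu+e_i)-F(\nu)$ for two vertices $\nu,\nu+e_i$ of that simplex.

**Lemma 4.1.** *Let $m\in\mathbb N$ and $n\ge5$. Suppose that a circuit with $S$ gates of the types AND, OR, and NOT maps the binary digits of $\nu\in\{0,\dots,2^n-1\}^m$ to bits $\beta_j^\pm(\nu)$, $|j|\le n$. Let $F(\nu)=\sum_j2^j(\beta_j^+(\nu)-\beta_j^-(\nu))$. Then a program with at most $C_m(S+n^2)$ instructions computes $\sum_\nu F(\nu)\Lambda(y-\nu)$ for all $y\in[8,2^n-8]^m$.*

*Proof of Lemma 4.1.* It suffices to treat the nodes in one residue class $\rho+8\mathbb Z^m$, where $\rho\in\{0,\dots,7\}^m$. Put $x_i=y_i-\rho_i$. Applying $x\mapsto\min\{x,2^j-x\}$ to $x_i$ for $j=n,n-1,\dots,3$ computes $\operatorname{dist}(x_i,8\mathbb Z)$. We can therefore compute
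$$G_i=\min\{1,(2-\operatorname{dist}(x_i,8\mathbb Z))_+\}.$$
Next, start from $r_i=x_i+2$. For $j=n-1,\dots,3$, set $b_{ij}=\min\{1,(r_i-2^j+1)_+\}$ and replace $r_i$ by $r_i-2^jb_{ij}$. If $G_i>0$, then $x_i+2\in(8k_i,8k_i+4)$ for an integer $k_i$. In that case the $b_{ij}$ are the binary digits of $8k_i$, and the final value satisfies $r_i-2=x_i-8k_i$.

Feed the $b_{ij}$ and the digits of $\rho$ into the circuit, with its gates implemented by $\min$, $\max$, and $x\mapsto1-x$. The outputs $\tilde\beta_j^\pm$ always lie in $[0,1]$. We claim that
$$\min\{\tilde\beta_j^\pm,\ \Lambda(r_1-2,\dots,r_m-2),\ G_1,\dots,G_m\}=\sum_{\nu\in\rho+8\mathbb Z^m}\beta_j^\pm(\nu)\Lambda(y-\nu).$$
If some $G_i$ vanishes, both sides are zero. Otherwise only the node $\nu=\rho+8k$ can contribute, and the first two entries of the minimum equal $\beta_j^\pm(\nu)$ and $\Lambda(y-\nu)$. All $G_i$ equal $1$ where $\Lambda(y-\nu)>0$, so the claim holds. It remains to multiply by $\pm2^j$ and sum. ∎

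### 4.2 Circuits for point values

**Lemma 4.2.** *There is an absolute constant $\kappa_0$ with the following property. In the situation of Subsection 3.4 there is $C$ such that, for all integers $1\le n\le M$ and all $\omega\in(0,1)^{1+d}$, some Boolean circuit with at most $CM^{\kappa_0d}$ gates does the following. Given $\nu\in\mathbb Z^{1+d}$ with $2^{-n}\nu+\omega\in\Omega_M$, it returns a dyadic number with at most $CM$ binary digits that is within $e^{-M}$ of $u(2^{-n}\nu+\omega)$.*

*Proof of Lemma 4.2.* We first explain how to test a fixed semialgebraic condition, whose coefficients may be arbitrary real numbers. Let $p$ be a real polynomial of bounded degree in a bounded number of integer variables $\xi$ with $O(M)$ digits. Consider the conditions $p'(\xi)\ge1$, $p'(\xi)=0$, or $p'(\xi)\le-1$, chosen for each $\xi$ according to the sign of $p(\xi)$. They form a linear system for the boundedly many coefficients of $p'$, and its entries are integers with $O(M)$ digits. A multiple of $p$ solves it. By Cramer's rule, applied to a minimal face of the solution polyhedron, it has a rational solution with $O(M)$ digits. So a circuit with $O(M^2)$ gates computes the sign of $p(\xi)$ exactly.

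Let $(t,x)=2^{-n}\nu+\omega\in\Omega_M$. Using such tests, determine the orbit $O_j$ that contains $x$, and put $z=\sigma_j^{-1}(x)$. By Corollary 3.5, $|z|\le CM$. The condition $e^{z_i}\le r$ is a fixed semialgebraic condition on $(x,r)$. For any fixed $C'$, bisection with $O(M)$ tests, followed by the computation of a logarithm, gives a dyadic $\tilde z$ within $e^{-C'M}$ of $z$. Likewise, compute a dyadic $\tilde t\le t$ within $e^{-C'M}$ of $t$. By item 1 of Proposition 3.4, $|U(t,z)-U(\tilde t,\tilde z)|\le\frac12e^{-M}$ if $C'$ is large.

Now apply item 2 of Proposition 3.4, with a constant multiple of $M$ in place of $M$, to the boxes in which $\tau$ is a power of two and $w\in\mathbb Z^d$. For each orbit, $O(M^{d+1})$ of these boxes cover all possible points $(\tilde t,\tilde z)$. Each polynomial has $O(M^{d+2})$ coefficients, and $O(M)$ digits per coefficient give the required accuracy. We build this table of $O(M^{2d+4})$ bits into the circuit.

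The circuit selects the box, evaluates the polynomial at $(\tilde t,\tilde z)$ in rational arithmetic, and rounds the result. The number of gates is bounded by a constant times an absolute power of the length of the table. ∎

### 4.3 Space-time error estimates

**Theorem 4.3.** *There is an absolute constant $\kappa$ with the following property. Assume Setting 3.1, let $T,R>0$, and let $Q=(0,T)\times(-R,R)^d$. Then there are $C<\infty$ and ANNs $\Psi_\varepsilon$, $\varepsilon\in(0,1]$, such that for every $\varepsilon$*

1. *$\mathcal P(\Psi_\varepsilon)\le C(1+|\ln\varepsilon|)^{\kappa d}$, and all weights and biases lie in $[-2,2]$,*
2. *$\|u-\mathcal R(\Psi_\varepsilon)\|_{L^2(Q)}\le\varepsilon$,*
3. *if $u$ is locally Hölder continuous on $[0,\infty)\times\mathbb R^d$, then $\sup_{\overline Q}|u-\mathcal R(\Psi_\varepsilon)|\le\varepsilon$, and*
4. *if $\nabla_xu\in L^p_{\rm loc}([0,\infty)\times\mathbb R^d)$ for some $p>2$, then $\|\nabla_x(u-\mathcal R(\Psi_\varepsilon))\|_{L^2(Q)}\le\varepsilon$.*

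*Proof of Theorem 4.3.* Apply Subsection 3.4 with the time horizon $T+4$ and a ball $B\supseteq[-R-4,R+4]^d$. Let $n$ be large and put $\delta=2^{-n}$. Constants below do not depend on $n$. Extend $u$ by zero to negative times. Let $\mathcal F$ consist of $u$ and, under the hypothesis of item 4, also of $\partial_{x_1}u,\dots,\partial_{x_d}u$. By the Gagliardo–Nirenberg inequality, $u\in L^{2+4/d}_{\rm loc}$. So every $F\in\mathcal F$ lies in $L^p_{\rm loc}$ for some $p>2$.

*Step 1: Translations.* We claim that for $F\in\mathcal F$ and $|w|\le3\delta$,
$$\|F(\cdot+w)-F\|_{L^2(Q)}\le C\delta^c.\tag{4.2}$$
Put $L=c_0n$ with a small $c_0>0$. For $y\in Q\cap\Omega_L$ and large $n$, the segment from $y$ to $y+w$ lies in $\Omega_{L+1}$. Corollary 3.5 then gives $|F(y+w)-F(y)|\le Ce^{CL}\delta\le C\delta^{1/2}$. The set $Q\setminus\Omega_L$ has measure at most $Ce^{-cL}$, and there we use Hölder's inequality. This proves (4.2).

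*Step 2: A shifted interpolant.* Let $\omega$ be uniformly distributed on $(0,\delta)^{1+d}$, and put
$$I_\omega(y)=\sum_{\nu\in\mathbb Z^{1+d}}u(\delta\nu+\omega)\,\Lambda(y/\delta-\nu),\qquad y\in\overline Q.$$
At most $C\delta^{-1-d}$ nodes contribute, and all of them have a nonnegative time index. By item 3 of Corollary 3.5, each such node satisfies $\delta\nu+\omega\notin\Omega_M$ with probability at most $C\delta^{-1-d}e^{-cM}$. Take $M=C_1n$ with a large integer $C_1\ge2$. Then, with probability at least $\frac34$, all contributing points $\delta\nu+\omega$ lie in $\Omega_M$.

Since $I_\omega(y)$ is a convex combination of nodal values, Jensen's inequality gives
$$\mathbb E|I_\omega(y)-u(y)|^2\le\delta^{-1-d}\int_{|w|\le3\delta}|u(y+w)-u(y)|^2\,dw.$$
For $y$ in the interior of a simplex there is a vertex $\nu$ such that, for almost every $\omega$,
$$\partial_{x_i}I_\omega(y)=\int_0^1\partial_{x_i}u(\delta\nu+\omega+s\delta e_i)\,ds.$$
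So the same inequality holds with $\partial_{x_i}I_\omega$ and $\partial_{x_i}u$ in place of $I_\omega$ and $u$.

Integrate over $Q$, and apply (4.2) and Markov's inequality. We obtain an $\omega$ for which all contributing points lie in $\Omega_M$ and $\|I_\omega-u\|_{L^2(Q)}\le C\delta^c$. Under the hypothesis of item 4 we can require $\|\nabla_x(I_\omega-u)\|_{L^2(Q)}\le C\delta^c$ as well. Under the hypothesis of item 3 we have $\sup_{\overline Q}|I_\omega-u|\le C\delta^c$ for every $\omega$.

*Step 3: The network.* Replace the nodal values by the outputs of the circuit in Lemma 4.2. Since $e^{-M}\le\delta^2$, this changes $I_\omega$ by at most $\delta^2$ and each of its partial derivatives by at most $2\delta$.

Translate the node indices by a fixed integer vector, and apply Lemma 4.1 with a constant multiple of $n$ in place of $n$. This gives a program with at most $C(n^{\kappa_0d}+n^2)$ instructions that computes the modified interpolant on $\overline Q$. By (4.1), it is realized by an ANN with at most $Cn^{\kappa d}$ parameters, all in $[-2,2]$, where $\kappa=3\max\{\kappa_0,2\}$. Finally, choose $n=\lceil C_2(1+|\ln\varepsilon|)\rceil$ with $C_2$ so large that all errors are at most $\varepsilon$. ∎

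### 4.4 Kolmogorov equations and elliptic equations

**Corollary 4.4.** *Let $\mu\colon\mathbb R^d\to\mathbb R^d$, $\Sigma\colon\mathbb R^d\to\mathbb R^{d\times d}$, and $g\colon\mathbb R^d\to\mathbb R$ be semialgebraic and globally Lipschitz, for example realizations of ANNs. Assume that $\Sigma(x)$ is invertible for every $x$. Let $X^x$ solve $dX=\mu(X)\,dt+\Sigma(X)\,dW$ with $X_0^x=x$, and let $u(t,x)=\mathbb E[g(X^x_t)]$. Then for all $T,R>0$ there are ANNs that satisfy item 1 and all three error estimates of Theorem 4.3.*

*Proof of Corollary 4.4.* The standard estimates for Lipschitz coefficients show that $u$ is Lipschitz in $x$ and $\frac12$-Hölder in $t$ on bounded subsets of $[0,\infty)\times\mathbb R^d$. Put $a=\frac12\Sigma\Sigma^{\mathsf T}$. On a cylinder over any ball, the equation
$$\partial_tv=\operatorname{tr}(a\nabla^2v)+\mu\cdot\nabla v$$
has a classical solution that is continuous up to the boundary and equals $u$ on the parabolic boundary [10, Chapter 3]. By Itô's formula and the strong Markov property, this solution is $u$.

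Since $a$ is locally Lipschitz, $u$ solves the divergence form equation with $b_j=\mu_j-\sum_i\partial_ia_{ij}$ and $q=f=0$. These coefficients are semialgebraic and locally bounded. Integration by parts gives (3.1) with $D=\mathbb R^d$. Thus Setting 3.1 and the hypotheses of items 3 and 4 of Theorem 4.3 hold. ∎

Taking for $\Sigma$ the identity matrix proves Theorem 1.1.

**Corollary 4.5.** *Let $D\subseteq\mathbb R^d$ be a bounded semialgebraic Lipschitz domain, let $a,b,q,f$ be as in Setting 3.1, and let $u\in H^1_0(D)$ be a weak solution of $-\operatorname{div}(a\nabla u)-b\cdot\nabla u-qu=f$. Then there are $C<\infty$ and ANNs $\Psi_\varepsilon$, $\varepsilon\in(0,1]$, such that*
$$\|u-\mathcal R(\Psi_\varepsilon)\|_{L^\infty(D)}+\|u-\mathcal R(\Psi_\varepsilon)\|_{H^1(D)}\le\varepsilon,\qquad\mathcal P(\Psi_\varepsilon)\le C(1+|\ln\varepsilon|)^{\kappa d}.$$

*Proof of Corollary 4.5.* On a bounded Lipschitz domain, weak solutions in $H^1_0$ of uniformly elliptic equations with bounded coefficients and right-hand side are Hölder continuous up to the boundary [11, Theorem 8.29]. They also lie in $W^{1,p}$ for some $p>2$, by [12] applied with the right-hand side $b\cdot\nabla u+qu+f\in L^2$. So all parts of Theorem 4.3 apply to the zero extension of $u$, regarded as a stationary solution. Take $T=1$ and a cube containing $D$, and use the theorem with a small constant multiple of $\varepsilon$. By Fubini's theorem there is a time at which the spatial gradient error is at most the space-time gradient error. Fix the time input of the network at this value. ∎
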